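# When Does Score Correction Help? Sharp Error Thresholds for Plug-and-Play ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-corrected ADMM restores an image by adding a score step to the input of an analytical prior update. Cui et al. (2026) proved that an ideal correction lowers the mean squared error if the analytical prior is weak enough. Their condition limits the relative prior strength to $\beta/(2\chi)$, where $\beta$ is the correction strength and $\chi$ is the condition number of the data term. We determine the true threshold up to absolute constants, on a range of $\beta$ that is itself optimal up to an absolute constant. On this range the threshold is at least $\beta/(10\sqrt\chi)$. As $\beta\to0$, it is asymptotic to $\beta$ for every positive-definite quadratic data term. When the Hessian matches the penalty, we find it exactly for all $\beta\in(0,1]$. Our general guarantee also covers inexact scores and non-Gaussian noise, while the matching counterexamples use Gaussian priors, exact scores, and convex regularizers.

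## 1 Introduction

Analytical regularizers remain useful in scientific imaging because clean training images are scarce. S³-PnP (Cui et al., 2026) keeps such a regularizer and uses a score to adjust its input. Let $X$ be the clean state and $Y$ its observation, and take the data term $f(A)=\frac12\langle A-Y,H(A-Y)\rangle$ with $H=H^\top\succ0$. The method iterates

$$
\begin{aligned}
A^{k+1}&=\operatorname{prox}_{f/\rho}(V^k-U^k),& C^k&=A^{k+1}+U^k,\\
V^{k+1}&=\mathcal T\big(C^k+\beta d(C^k)\big),& U^{k+1}&=C^k-V^{k+1}.
\end{aligned}\tag{1}
$$

The analytical map $\mathcal T$ is firmly nonexpansive, with $\|\mathcal T(Q)-Q\|\le b$ for all $Q$. The correction $d$ is *ideal* if $d(y)=\mathbb E[X\mid Y=y]-y$, which is a scaled score under Gaussian noise (Efron, 2011). With $a^2=\mathbb E\|\mathbb E[X\mid Y]-Y\|^2$, the ratio $b/a$ is the relative prior strength.

We absorb $\rho$ into $H$, so that $\rho=1$. The spectrum of $H$ lies in $[\mu,\nu]$ with $\mu>0$, and we write $\chi=\nu/\mu$ and $B=I-H$.

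Theorem 1 of Cui et al. treats Gaussian noise and an ideal $L$-Lipschitz correction. It proves convergence when

$$
q_\beta=\tfrac12[1+r_H(1+2\beta L)]<1,\qquad r_H=\max_{h\in\{\mu,\nu\}}\frac{|1-h|}{1+h}.
$$

It also proves lower error than analytical ADMM ($\beta=0$), under a further condition that forces

$$
\frac ba<\frac{\beta}{2\chi}\qquad\text{and}\qquad \beta L\|B\|<\frac{\mu}{1+\chi}.\tag{2}
$$

We ask how much of this restriction is necessary. Our contributions are:

- **Error improvement on a wider range.** We prove an explicit error reduction that allows score error and any conditionally mean-zero noise (Theorem 1).
- **A two-sided threshold.** In the original model, we bound the largest safe prior strength from both sides, uniformly in $\beta,L,\mu,\nu$ (Theorem 2).
- **An exact threshold for matched fidelity.** For $H=I$, we give a closed form that exceeds the earlier value $\beta/2$ for every $\beta<1$ (Theorem 3).

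## 2 Related Work

**Convergence of plug-and-play methods.** Plug-and-play ADMM originates with Venkatakrishnan et al. (2013). Ryu et al. (2019) prove contraction for Lipschitz denoiser residuals, and Shrestha and Fu (2026) extend that analysis to score-based denoisers. Hurault et al. (2022) and Park et al. (2023) treat denoisers that are proximal maps, which the composition in (1) need not be. Qin et al. (2026) combine two priors through a different splitting. Our supporting convergence result applies the classical circle criterion (Zames, 1966), following the control viewpoint of Nishihara et al. (2015).

**Reconstruction error and worst-case analysis.** Wolf et al. (2026) bound the recovery error of forward–backward iterations with posterior-mean denoisers. The comparison with an analytical solver is due to Cui et al. (2026), the closest work, and we reuse their ADMM recurrence and risk decomposition. They bound the two errors separately, whereas we couple the two solutions through monotonicity.

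Our main lemma uses the two-copy argument familiar from Chebyshev's association inequality, together with the identity of Stein (1981). The quadratic certificates and convex interpolation are in the spirit of performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017).

## 3 Method

### 3.1 Error Improvement from Monotonicity

**Setting.** Let $X,Y$ be square-integrable with $\mathbb E[Y\mid X]=X$, and let $\beta\in(0,1]$. The correction $d$ is a fixed map such that $d-c\,\mathrm{Id}$ is $\ell$-Lipschitz for some $c\ge-1$. Put $L=|c|+\ell$ and

$$
v=\mathbb E[X\mid Y]-Y,\qquad \varepsilon=\|d(Y)-v\|_{L^2}.
$$

The original model has Gaussian noise, $c=0$, and $\varepsilon=0$. An *equilibrium* $A^\star_\beta$ is the common value of $A$ and $V$ at a fixed point of (1). We write $A^\star_{\rm off}$ for the equilibrium at $\beta=0$.

**Constants.** For $t\in[0,1]$, let $h_t=t\mu+(1-t)\nu$ and $r_t=\sqrt{t(1-\mu)^2+(1-t)(1-\nu)^2}$. Define

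$$
\Theta_0=\max_t\frac{c(1-h_t)+\ell r_t}{h_t},\qquad
\Theta=\max_t\frac{\frac12+c(1-h_t)+\ell r_t}{h_t},
$$

$$
\lambda_h=L\Big|\frac1h-1\Big|,\qquad \lambda=\max\{\lambda_\mu,\lambda_\nu\},\qquad
\Omega=\frac1\mu+\lambda,\qquad \kappa=\frac{1+\chi}{2\sqrt\chi}.
$$

If $\beta\Theta<1$, the equilibrium exists and is unique for every $Y$ (Appendix A.1).

A norm bound alone would allow the analytical map to push directly against the ideal correction. The following lemma limits this effect on average.

**Lemma 1.** *Let $\beta\Theta<1$, and let $e$ be the output of $\mathcal T$ minus its input at equilibrium. Then*

$$
\mathbb E\langle e,v\rangle\ge-\|e\|_{L^2}\,\|A^\star_\beta-Y\|_{L^2}.
$$

*If $H=I$, the correction is ideal, and $Y-X$ is nondegenerate Gaussian noise independent of $X$, then $\mathbb E\langle e,v\rangle\ge0$.*

The proof is in Appendix A.1.

**Convergence and reconstruction error.** For $q>\nu/(1+\nu)$, let $I_q$ be the smallest interval containing the four numbers

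$$
\frac{1-h}{\pm q(1+h)-h},\qquad h\in\{\mu,\nu\}.
$$

For an interval $[u,w]$, set

$$
\Phi([u,w])=\max_{t\in[0,1]}\Big\{(1+\beta c)\big(tu+(1-t)w\big)+\beta\ell\sqrt{tu^2+(1-t)w^2}\Big\}.
$$

**Theorem 1.**

*(i) **Convergence.** If $\nu/(1+\nu)<q<1$ and $\Phi(I_q)<1$, then (1) converges to its unique fixed point from every initialization, and*

$$
\|C^k-C^\star\|\le Kq^k\|C^0-C^\star\|,
$$

*where $K$ depends only on $q,\beta,c,\ell,\mu,\nu$. For $c=0$, every $q$ with $q_\beta<q<1$ qualifies. If $\mu\le(\nu+2)/(2\nu+1)$, some $q$ qualifies whenever $\beta\Theta_0<1$.*

*(ii) **Error improvement.** Suppose $\beta\Theta<1$, and put*

$$
D=\frac{\beta(a-\varepsilon)}{1+\beta\Omega}-b,\qquad
E=(1-\beta\Theta)D-\beta\kappa(\Omega b+\varepsilon).
$$

*If $E>0$, then*

$$
\mathbb E\|A^\star_{\rm off}-X\|^2-\mathbb E\|A^\star_\beta-X\|^2\ge\frac{2DE}{\beta\nu}>0.
$$

The proof is in Appendix A.2. Since $\Theta_0\le\Theta$, the hypothesis of (ii) already gives convergence if $\mu\le1/2$ or $\nu\le1$. Part (ii) uses $b$ only to bound the $L^2$ displacements at the two equilibria, so it also applies to constraints and quadratic regularizers.

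### 3.2 Sharp Thresholds

We now return to the original model. Fix $L>0$ and $0<\mu\le\nu$, and take $c=0$, $\ell=L$. An *instance*, in any dimension, consists of:

- a square-integrable $X$ and independent centered Gaussian noise with positive diagonal covariance, whose ideal correction $d$ is $L$-Lipschitz;
- a Hessian $H$ with spectrum in $[\mu,\nu]$;
- a firmly nonexpansive $\mathcal T$ with displacement bound $b$.

The diagonal covariance corresponds to the normalization scales of Cui et al. Let $\gamma^\star$ be the supremum of all $\gamma\ge0$ such that every instance with $b<\gamma a$ has an almost surely unique equilibrium with strictly smaller mean squared error than $A^\star_{\rm off}$.

**Theorem 2.** *Put $\theta=\beta\Theta$ and $\tau=\beta\kappa\Omega$.*

*(i) **Size of the threshold.** If $\theta<1$, then*

$$
\frac{1-\theta}{1+3\theta}\cdot\frac{\beta}{1+\tau}\ \le\ \gamma^\star\ \le\ \frac{\beta}{\max\{1,\tau-4\theta\}}.\tag{3}
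$$

*In particular, for $\theta\le1/2$,*

$$
\frac15\cdot\frac{\beta}{1+\tau}\le\gamma^\star\le4\cdot\frac{\beta}{1+\tau}.
$$

*(ii) **Range of correction strengths.** If $\beta>2\mu$ or $\beta\Theta_0>1$, then $\gamma^\star=0$. In the second case, some instance fails to have a unique equilibrium with positive probability. In particular, $\gamma^\star=0$ whenever $\theta>2$.*

The ratio of the two sides of (3) tends to one in two regimes:

$$
\gamma^\star\sim\beta\quad(\theta\to0,\ \tau\to0),\qquad\qquad
\gamma^\star\sim\frac1{\kappa\Omega}\quad(\theta\to0,\ \tau\to\infty).
$$

The first includes $\beta\to0$ with all other parameters fixed, so conditioning has no first-order effect there. Part (ii) also shows that the constant in the convergence condition $\beta\Theta_0<1$ is optimal.

**Theorem 3.** *Let $\mu=\nu=1$ and $t=\sqrt{\beta/2}$. For every $L>0$,*

$$
\gamma^\star=
\begin{cases}
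\beta,&0<\beta\le6-4\sqrt2,\\[2pt]
(1-t)\sqrt{(1+t)(3t-1)},&6-4\sqrt2\le\beta\le\frac12,\\[2pt]
\frac12\sqrt{\beta(2-\beta)},&\frac12\le\beta\le1.
\end{cases}
$$

Appendices A.3–A.5 prove both theorems. Every counterexample has a Gaussian prior and a convex proximal map $\mathcal T$. If instances are restricted to white noise, Theorem 3 is unchanged, and the threshold is still at most $\min\{\beta,4\mu/\sqrt\chi\}$ for $\theta<1$.

## 4 Comparison with the Earlier Analysis

**Sufficient conditions.** Let $\mu,\nu$ be the extreme eigenvalues of $H$. Cui et al. require $\delta=\beta L\|B\|/\mu<1$ and

$$
\frac b\mu\Big(1+\frac1{1-\delta}\Big)<(1-c_\beta)a,\qquad
c_\beta=\|I-\beta H^{-1}\|+\frac{\beta\delta}{\mu(1-\delta)}.
$$

Since $\|I-\beta H^{-1}\|\ge1-\beta/\nu$, this implies (2). For $\varepsilon=0$, our condition $E>0$ reads

$$
\frac ba<\frac{\beta}{(1+\beta\Omega)\big(1+\tau/(1-\theta)\big)}.\tag{4}
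$$

For $c=0$, taking $t\in\{0,1\}$ gives $\Theta\ge\max\{1/(2\mu),\lambda\}$, and hence $\Omega\le3\Theta$. Also $\kappa\le\sqrt\chi$. For $\theta\le1/2$, the right side of (4) is therefore at least $\beta/(10\sqrt\chi)$. The earlier condition can still be less restrictive than (4) when $\chi$ is small or $\theta$ is near one.

**The controlled experiment.** The wide-spectrum experiment of Cui et al. has $\mu=1/4$, $\nu=4$, and a symmetric linear correction with eigenvalues in $[-5/7,-1/5]$. Take $c=-16/35$ and $\ell=9/35$. Then $r_t=\frac32\sqrt{h_t}$, which gives $\Theta_0=15/28$ and $\Theta=7/5$.

| Guarantee | Cui et al. | Theorem 1 |
|---|---|---|
| Convergence | $\beta<7/15$ | all $\beta\le1$ |
| Improvement for small $b>0$ | $\beta<7/1020$ | $\beta<5/7$ |
| Admissible $b/(\beta a)$ as $\beta\to0$ | $1/32$ | $1$ |

These are worst-case guarantees. At $\beta=1/4$, (4) permits $b/a$ up to about $0.016$, which is below the positive strengths tested in that experiment.

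## 5 Conclusion

We determined how strong an analytical prior can be before a score correction may increase the error of ADMM. The threshold has order $\beta/(1+\beta\kappa\Omega)$ for $\beta\Theta\le1/2$, with exact asymptotics in two regimes and a closed form for matched fidelity. The exact point where it vanishes, which lies in $1\le\beta\Theta\le2$, remains open. The analysis treats the correction as fixed, so it does not cover training on the same observation.

## A Proofs

### A.1 Preliminaries and Proof of Lemma 1

**Spectral inequalities.** Suppose $\|y-\frac{u+w}2x\|\le\frac{w-u}2\|x\|$ in a real Hilbert space. By Cauchy–Schwarz, $\langle x,y\rangle=(tu+(1-t)w)\|x\|^2$ for some $t\in[0,1]$. Squaring the hypothesis gives

$$
\|y\|^2\le(u+w)\langle x,y\rangle-uw\|x\|^2=\big(tu^2+(1-t)w^2\big)\|x\|^2.\tag{A.1}
$$

Taking $y=Bx$ and $[u,w]=[1-\nu,1-\mu]$ yields

$$
\tfrac12\|x\|^2+c\langle x,Bx\rangle+\ell\|x\|\|Bx\|\le\Theta\langle x,Hx\rangle.\tag{A.2}
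$$

Taking $y=Hx$ and using the arithmetic–geometric mean inequality yields Kantorovich's inequality

$$
\|x\|\|Hx\|\le\kappa\langle x,Hx\rangle.\tag{A.3}
$$

Both hold for deterministic vectors and in $L^2$.

**Equilibria.** We use two standard facts (Bauschke and Combettes, 2017). First, $\mathcal T=(I+\mathcal A)^{-1}$ for a maximal monotone operator $\mathcal A$. Second, the sum of $\mathcal A$ and a Lipschitz strongly monotone map has exactly one zero.

Eliminating $A$ and $U$ from (1) gives

$$
(I+H)C^{k+1}=HY+HC^k+BV^{k+1}.\tag{A.4}
$$

At a fixed point, $C=Y+B(A-Y)$. Hence $A$ is an equilibrium exactly when

$$
-\mathcal K_Y(A)\in\mathcal A(A),\qquad \mathcal K_Y(A)=H(A-Y)-\beta d\big(Y+B(A-Y)\big).
$$

The displacement of $\mathcal T$ there is $e=\mathcal K_Y(A)$.

If $\beta\Theta<1$, then (A.2) makes $\mathcal K_Y$ strongly monotone with modulus at least $\beta/2$. This gives existence and uniqueness. For any $-e'\in\mathcal A(A')$, monotonicity gives $\langle e-e',A^\star_\beta-A'\rangle\le0$, and therefore

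$$
\|A^\star_\beta-A'\|\le\frac2\beta\|\mathcal K_Y(A')-e'\|.\tag{A.5}
$$

The same holds at $\beta=0$ with constant $1/\mu$. In particular, both equilibria are Lipschitz in $Y$, and so square-integrable.

**Comparing two observations.** Put $x=A^\star_\beta-Y$. Draw a copy $Y'$ of $Y$ that is conditionally independent given $X$, and let $A',e'$ be its equilibrium and displacement. Monotonicity of $\mathcal A$ and $\mathbb E[Y\mid X]=X$ give

$$
0\ge\tfrac12\mathbb E\langle e-e',A^\star_\beta-A'\rangle
=\mathbb E\langle e,Y-X\rangle+\mathbb E\big\langle e,x-\mathbb E[x\mid X]\big\rangle.
$$

Since $e$ is a function of $Y$, the first term is $-\mathbb E\langle e,v\rangle$. The second is at least $-\|e\|_{L^2}\|x\|_{L^2}$. This proves the first claim.

**The matched Gaussian case.** Let $\Sigma$ be the noise covariance and $F=I-\mathcal T$. Here $e=-F(Y+\beta d(Y))$, and $F$ is bounded, monotone, and nonexpansive. Mollification preserves these properties and converges uniformly, so we may assume that $F$ is smooth.

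Differentiating the posterior mean gives $(I+\nabla d(y))\Sigma=\operatorname{Cov}(X\mid Y=y)$. Thus $\nabla e(Y)$ is integrable, and Gaussian integration by parts gives

$$
\mathbb E\langle e,v\rangle=-\mathbb E\operatorname{tr}(\nabla e\,\Sigma)
=\mathbb E\operatorname{tr}\Big[\nabla F\cdot\big((1-\beta)\Sigma+\beta\operatorname{Cov}(X\mid Y)\big)\Big].
$$

The symmetric part of $\nabla F$ and the second factor are positive semidefinite, so the trace is nonnegative. ∎

### A.2 Proof of Theorem 1

We first prove convergence. We then show that the two equilibria are well separated, and that their separation lowers the error.

**Bounding the distance between trajectories.** For two runs of (1), put $y_k=q^{-k}(C^k-\widetilde C^k)$ and $x_k=q^{-k}(V^{k+1}-\widetilde V^{k+1})$. By (A.4) and firm nonexpansiveness,

$$
q(I+H)y_{k+1}=Hy_k+Bx_k,\qquad
\|x_k\|^2\le(1+\beta c)\langle x_k,y_k\rangle+\beta\ell\|x_k\|\|y_k\|.
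$$

Fix $n$, replace $x_k$ by zero for $k>n$, and continue the linear recursion. Both relations persist. Since $q>\nu/(1+\nu)$, we have $y=\mathcal Bx+y^\circ$ in the space of square-summable sequences. Here $\mathcal B$ is a bounded convolution operator, and $\|y^\circ\|\le K_0\|y_0\|$ with $K_0$ depending only on $q,\nu$.

On an eigenspace of $H$ with eigenvalue $h$, the transfer function of $\mathcal B$ is $(1-h)/(q(1+h)\zeta-h)$. It maps $|\zeta|=1$ onto the possibly degenerate circle whose diameter joins its values at $\zeta=\pm1$. These values are monotone in $h\in[\mu,\nu]$, so the circle lies in the disk with diameter $I_q$.

By Parseval's identity, (A.1) applies to $x$ and $\mathcal Bx$ with the interval $I_q$. Summing over $k$ gives

$$
\|x\|^2\le\Phi(I_q)\|x\|^2+(1+\beta L)\|x\|\|y^\circ\|.
$$

Hence $\|y_n\|\le\|y\|\le K\|y_0\|$, uniformly in $n$. Some power of the map $C^k\mapsto C^{k+1}$ is thus a contraction. This gives the unique fixed point and the stated bound, and the other variables converge by continuity.

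**Checking the two criteria.** Let $c=0$, $\eta=\beta L$, and $q>q_\beta$, so that $q>\nu/(1+\nu)$. Each number $s$ defining $I_q$ satisfies

$$
\frac{s}{2-s}=\frac{1-h}{(1+h)(\pm2q-1)}.
$$

Thus $(1+2\eta)|s|<|2-s|$, or equivalently $s+\eta(1+\eta)s^2<1$. The mean $m$ and root mean square $r$ of any mixture of the endpoints therefore satisfy $m+\eta(1+\eta)r^2<1$. If $(1+\eta)r\ge1$, this gives $m+\eta r<1$. Otherwise $m+\eta r\le(1+\eta)r<1$. So $\Phi(I_q)<1$.

Next let $\mu\le(\nu+2)/(2\nu+1)$. Then $I_1$ has right endpoint $1-\mu\ge0$ and left endpoint $1-\nu$ or $(\mu-1)/(2\mu+1)$. In the latter case, $\Phi(I_1)\le(1+\beta c+\beta\ell)(1-\mu)$. In both cases,

$$
\Phi(I_1)\le\max_t\big\{1-h_t+\beta\big(c(1-h_t)+\ell r_t\big)\big\}.
$$

This is below one if $\beta\Theta_0<1$, and continuity gives a suitable $q<1$.

**Separating the equilibria.** For the rest of this proof, norms and inner products are in $L^2$. Put

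$$
x=A^\star_\beta-Y,\qquad x_0=A^\star_{\rm off}-Y,\qquad \Delta=x-x_0,\qquad z=d(Y+Bx)-v.
$$

The two displacements $e,e_0$ have norm at most $b$, and

$$
Hx=\beta(v+z)+e,\qquad Hx_0=e_0,\qquad\langle e-e_0,\Delta\rangle\le0.\tag{A.6}
$$

Moreover, $\|z-cBx\|\le\ell\|Bx\|+\varepsilon$. Since $B=(H^{-1}-I)H$, it follows that $\|z\|\le\lambda\|Hx\|+\varepsilon$.

The hypothesis $E>0$ gives $D>0$, and so $b<\beta a$. Pair the first equation of (A.6) with $v$ and apply Lemma 1:

$$
\beta a^2\le a\|Hx\|+\beta a\big(\lambda\|Hx\|+\varepsilon\big)+\frac b\mu\|Hx\|
\le a\big[(1+\beta\Omega)\|Hx\|+\beta\varepsilon\big].
$$

Therefore $\|H\Delta\|\ge\|Hx\|-b\ge D$.

**Comparing the risks.** The residual $X-\mathbb E[X\mid Y]$ is orthogonal to functions of $Y$. The reduction in risk is thus

$$
G=\|x_0-v\|^2-\|x-v\|^2=2\langle v-x_0,\Delta\rangle-\|\Delta\|^2.\tag{A.7}
$$

By (A.6), $\beta\langle v,\Delta\rangle\ge\langle\Delta,H\Delta\rangle-\beta\langle z,\Delta\rangle$. Writing $Bx=B\Delta+Bx_0$ and using $L\|Bx_0\|\le\lambda b$ gives

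$$
\langle z,\Delta\rangle\le c\langle\Delta,B\Delta\rangle+\ell\|\Delta\|\|B\Delta\|+(\lambda b+\varepsilon)\|\Delta\|.
$$

Combining these bounds with $\|x_0\|\le b/\mu$ and (A.2), we obtain

$$
\frac\beta2G\ge(1-\beta\Theta)\langle\Delta,H\Delta\rangle-\beta(\Omega b+\varepsilon)\|\Delta\|.
$$

By (A.3), $\|\Delta\|\le\kappa\langle\Delta,H\Delta\rangle/D$. Also $\langle\Delta,H\Delta\rangle\ge\|H\Delta\|^2/\nu\ge D^2/\nu$. Hence

$$
\frac\beta2G\ge\frac ED\langle\Delta,H\Delta\rangle\ge\frac{DE}\nu.\qquad\blacksquare
$$

### A.3 Realizing Counterexamples with Exact Scores

The next lemma turns a deterministic configuration into a statistical instance.

**Lemma 2.** *Let $c=0$ and $\beta\Theta<1$. Let $H$ be symmetric with spectrum in $[\mu,\nu]$. Suppose that deterministic vectors $v\ne0,z,x,x_0,e,e_0$ satisfy (A.6) with $\Delta=x-x_0$, and that*

$$
\langle e,v\rangle\ge0,\qquad\langle e_0,v\rangle\ge0,\qquad
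\|z\|\le L\operatorname{dist}(Bx,\mathbb Rv),\qquad G<0,
$$

*with $G$ as in (A.7). Then $\gamma^\star\le\max\{\|e\|,\|e_0\|\}/\|v\|$. White noise suffices if $H$ is diagonal, $z=0$, and $v,e,e_0$ have nonnegative entries.*

*Proof.* By homogeneity, assume $\|v\|=1$. The bound on $z$ gives a matrix $N$ with $Nv=0$, $NBx=z$, and $\|N\|\le L$.

**Making $N$ nilpotent.** Let $J$ be the $j\times j$ nilpotent shift and $\iota=j^{-1/2}(1,\dots,1)$, so that $\|J\iota-\iota\|=j^{-1/2}$. Replace $H$ by $H\otimes I$, $N$ by $(1-1/j)N\otimes J$, and each vector $w$ by $w\otimes\iota$. Then add $v/j$ to both $e$ and $e_0$.

Now $\|N\|<L$, and $p=\langle e,v\rangle$ and $p_0=\langle e_0,v\rangle$ are positive. The value of $G$ and the inequality in (A.6) are unchanged. The two equations in (A.6), with $z=NBx$, hold up to errors $O(j^{-1/2})$. Since $N$ is nilpotent and $Nv=0$, it is strictly upper triangular in an orthonormal basis starting with $v$. We work in this basis.

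**Choosing the Gaussian model.** For large $R$ and then large $n$, put

$$
S=\sqrt{R/n}\,\operatorname{diag}(1,n^{-1},n^{-2},\dots),\qquad
\Lambda=R^{-1}I-S^{-1}NS-(S^{-1}NS)^\top.
$$

As $n\to\infty$, $\Lambda\to R^{-1}I$, so eventually $0\prec\Lambda\prec I$. Take the prior $\mathcal N(0,S(\Lambda^{-1}-I)S)$ and noise covariance $S^2$. The observation has covariance $S\Lambda^{-1}S$. The ideal correction is linear, with matrix

$$
-S\Lambda S^{-1}=N-R^{-1}I+O(n^{-2}),\tag{A.8}
$$

whose norm is below $L$ for large $R$ and $n$.

Let $X,Y$ be matrices with $n$ independent columns from this model, and let $H$ act on each column. The norm of the first row of $Y$ tends to $R$ in $L^2$, and the other rows tend to zero. If $-u$ is the unit direction of the first row, then in $L^2$,

$$
Y=-Rvu^\top+o(1),\qquad d(Y)=vu^\top+o(1).
$$

In particular, $a\to1$.

**Choosing the regularizer.** Put $\alpha=\langle e-e_0,x\rangle$ and $\mathcal T=\operatorname{prox}_\Psi$, where

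$$
\Psi(A)=\max\big\{\|A^\top e\|-Rp+\alpha,\ \|A^\top e_0\|-Rp_0\big\}.
$$

This function is convex and Lipschitz with constant $b=\max\{\|e\|,\|e_0\|\}$. Hence $\mathcal T$ has displacement at most $b$.

At $A_w=(w-Rv)u^\top$, for $w\in\{x,x_0\}$ and large $R$, the two branches equal $\alpha-\langle e,w\rangle$ and $-\langle e_0,w\rangle$. The first is active at $w=x$. The second is active at $w=x_0$, by the inequality in (A.6). Consequently,

$$
-eu^\top\in\partial\Psi(A_x),\qquad -e_0u^\top\in\partial\Psi(A_{x_0}).
$$

Apply (A.5) and its version at $\beta=0$ to these two points. They show that $A^\star_\beta-Y$ and $A^\star_{\rm off}-Y$ are within $O(j^{-1/2}+R^{-1})+o(1)$ of $xu^\top$ and $x_0u^\top$ in $L^2$. Choose $j$, then $R$, then $n$ large. The reduction in risk is then arbitrarily close to $G<0$, and $b/a$ is arbitrarily close to the claimed bound.

**The white-noise case.** Omit the nilpotent step, and perturb $v$ slightly so that its entries are positive. Take independent blocks $Y_i\sim\mathcal N(0,R^2I_n/(nv_i^2))$ with noise variance $R/n$, and let $H$ act on block $i$ as $H_{ii}$. Then $d(Y)_i=-v_i^2Y_i/R$ and $\|Y_i\|\to R/v_i$ in $L^2$. Set

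$$
w_i(A)=R/v_i-\|A_i\|,\qquad \Psi(A)=\max\{\alpha-\langle e,w(A)\rangle,\,-\langle e_0,w(A)\rangle\}.
$$

This function is $b$-Lipschitz, and it is convex because $e,e_0$ are nonnegative. The preceding argument applies with $wu^\top$ replaced by $(-w_iY_i/\|Y_i\|)_i$ and with $A_w=((R/v_i-w_i)Y_i/\|Y_i\|)_i$. ∎

**A planar family.** Let $H=I$, $0<\beta<2$, and $g=1-\beta/2$. For real $j>g/\beta$, put $p_0=g/j$, $\omega=\sqrt{p_0(\beta-p_0)}$, and

$$
v=(1,0),\qquad z=0,\qquad e=(0,j\omega),\qquad e_0=(p_0,(j-1)\omega).
$$

With $x=\beta v+e$ and $x_0=e_0$, expansion gives

$$
\langle e-e_0,\Delta\rangle=p_0^2-\beta p_0+\omega^2=0,\qquad
G=p_0^2-(2j-1)\omega^2-2p_0+2\beta g=0,
$$

$$
\|e\|^2=g(\beta j-g),\qquad\|e_0\|^2=\|e\|^2+2g(1/j-\beta).\tag{A.9}
$$

For $\delta>0$, adding $(0,\delta)$ to each of $e,e_0,x,x_0$ preserves (A.6) and gives $G=-2\delta\omega<0$.

### A.4 Proof of Theorem 2

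**The lower bound.** Combine (4) with $\beta\Omega\le3\theta$.

**The upper bound $\beta$.** Since $\theta<1$, we have $\beta/\mu<2$. Use the planar family with $\beta/\mu$ in place of $\beta$ and with $\delta=\omega$, and multiply $e,e_0$ by $\mu$. This gives a configuration for $H=\mu I$ in which $v,e,e_0$ are nonnegative. As $j$ decreases to its lower limit, $e\to0$ and $e_0\to\beta v$. Lemma 2 gives $\gamma^\star\le\beta$, even for white noise.

**The effect of conditioning.** Take $H=\operatorname{diag}(\mu,\nu)$ and

$$
\zeta=\frac{(\lambda_\mu-\lambda_\nu)_+}{\sqrt{1+1/\chi}},\qquad s=\frac{1/\mu+\zeta}2,
$$

$$
v=(s-\zeta,\ s\sqrt\chi),\qquad z=(\zeta,0),\qquad e=e_0=(1,\chi^{-1/2}).
$$

Define $x,x_0$ by (A.6). Then $\Delta=\beta s(1/\mu,\sqrt\chi/\nu)$, and

$$
\langle e,v\rangle=1/\mu>0,\qquad\langle v-x_0,\Delta\rangle=-\beta s/\nu^2<0.
$$

So $G<0$ by (A.7).

It remains to check the condition on $z$. Put $r=(s-\zeta)/s\in[-1,1]$. The vector $w=(1,-r\chi^{-1/2})$ is orthogonal to $v$, has norm at most $\sqrt{1+1/\chi}$, and satisfies

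$$
\langle w,Bx\rangle=(1/\mu-1)(1+\beta s)-r(1/\nu-1)(1/\chi+\beta s).
$$

Thus $L|\langle w,Bx\rangle|\ge(\lambda_\mu-\lambda_\nu)_+$, so $L\operatorname{dist}(Bx,\mathbb Rv)\ge\zeta$. Lemma 2 now gives

$$
\frac1{\gamma^\star}\ge\frac{s\sqrt\chi}{\sqrt{1+1/\chi}}\ge\kappa'(\Omega-\lambda_\nu),\qquad
\kappa'=\frac{\chi^{3/2}}{2(1+\chi)}.
$$

We have $\kappa-\kappa'=(1+2\chi)/(2\sqrt\chi(1+\chi))\le1$. Taking $t=\nu/(\mu+\nu)$ in the definition of $\Theta$ gives $\Theta\ge\frac12\lambda_\nu\sqrt{1+\chi}\ge\kappa'\lambda_\nu$. Therefore

$$
1/\gamma^\star\ge\kappa\Omega-\Omega-\Theta\ge\kappa\Omega-4\Theta,
$$

which proves (3). The statement for $\theta\le1/2$ follows from $1+\tau\le(2+4\theta)\max\{1,\tau-4\theta\}$. Choosing $\zeta=0$ instead gives the white-noise bound $\mu/\kappa'\le4\mu/\sqrt\chi$.

**Failure for $\beta>2\mu$.** In dimension one, take $H=\mu$, $\mathcal T=I$, and a Gaussian model with $d(y)=-ky$. Then $x_0=0$ and $x=\beta v/(\mu+\beta k(1-\mu))$. For small $k>0$, the coefficient of $v$ exceeds two. So $G<0$ although $b=0$.

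**Failure for $\beta\Theta_0>1$.** For $H=\operatorname{diag}(\mu,\nu)$, some unit vector $x$ has $\beta L\|Bx\|>\langle x,Hx\rangle$. With $N=Lx(Bx)^\top/\|Bx\|$, the matrix $M=H-\beta NB$ satisfies $\langle x,Mx\rangle<0$.

This strict inequality survives the nilpotent replacement and the approximation (A.8), neither of which uses $\beta\Theta<1$. We may thus assume that $N$ is the matrix of an ideal Gaussian correction with $\|N\|\le L$. Then $\mathcal K_Y(A)=M(A-Y)-\beta NY$.

If $M$ is singular, the choice $\mathcal T=I$ never has exactly one equilibrium. Otherwise, rescale $x$ so that $b=\|Mx\|$ is as small as desired, and take $\Psi(A)=|\langle Mx,A\rangle|$. Near $\pm x$, its gradient is $\mp Mx$. Hence both points

$$
A=Y+\beta M^{-1}NY\pm x
$$

are equilibria for all small $Y$, an event of positive probability.

Finally, $\Theta\le1/(2\mu)+\Theta_0$, so one of the two failures occurs when $\theta>2$. ∎

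### A.5 Proof of Theorem 3

Here $\Theta=1/2$, so Lemmas 1 and 2 apply. Let $\Gamma$ be the claimed value and $g=1-\beta/2$.

**Certifying improvement.** Work in $L^2$ and rescale so that $a=1$. Then $x=\beta v+e$ and $x_0=e_0$. Put $p=\langle e,v\rangle$ and $p_0=\langle e_0,v\rangle$. Lemma 1 gives $p\ge0$, while (A.6) and (A.7) give

$$
\begin{aligned}
P&:=\beta(p_0-p)-\|e_0-e\|^2\ge0,\\
G&=\|e_0\|^2-\|e\|^2-2p_0+2(1-\beta)p+2\beta g.
\end{aligned}
$$

For $k\ge0$, real $s$, and $r=s/(1+k)+k\beta/2$, expanding both sides verifies

$$
\begin{aligned}
&(s-k)\|e\|^2+(1+k-s)\|e_0\|^2+sG\\
&\quad=\|(1+k)e_0-ke-rv\|^2+k(1+k)P+2(r-s\beta)p+2s\beta g-r^2.
\end{aligned}
$$

If $k\le s\le k+1$ and $r\ge s\beta$, then $G\le0$ forces $b^2\ge2s\beta g-r^2$. The following choices meet both requirements.

| Range of $\beta$ | $k$ | $s$ | $r$ | $2s\beta g-r^2$ |
|---|---|---|---|---|
| $(0,\,6-4\sqrt2]$ | a positive root of $2k=\beta(1+k)(2+k)$ | $k$ | $\beta(1+k)$ | $\beta^2$ |
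| $[6-4\sqrt2,\,\frac12]$ | $1/t-1$ | $k$ | $g$ | $(1-t)^2(1+t)(3t-1)$ |
| $[\frac12,\,1]$ | $1/\beta-1$ | $1/(2\beta)$ | $g$ | $\beta(2-\beta)/4$ |

The root in the first row exists because $2k/((1+k)(2+k))$ equals $0$ at $k=0$ and $6-4\sqrt2$ at $k=\sqrt2$. The last column is $\Gamma^2$. Hence $b<\Gamma$ implies $G>0$, and $\gamma^\star\ge\Gamma$.

**Attaining the threshold.** In the first range, Theorem 2 gives $\gamma^\star\le\beta$. In the other two we use the planar family.

For $6-4\sqrt2<\beta\le1/2$, take $j=1/t$. This exceeds $g/\beta$ because $t>\sqrt2-1$. Since $t\ge\beta$, (A.9) gives

$$
\|e\|^2\le\|e_0\|^2=g(4t-g-2\beta)=\Gamma^2.
$$

For $\beta\ge1/2$, take $j=1/\beta$. Then (A.9) gives $\|e\|^2=\|e_0\|^2=g(1-g)=\Gamma^2$.

In both cases $j\ge1$, so the entries of $v,e,e_0$ are nonnegative. Applying Lemma 2 and letting $\delta\downarrow0$ proves $\gamma^\star\le\Gamma$, even for white noise. ∎
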